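\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assump}[thm]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Exact optimality of sample singular subspaces and leading canonical directions in Gaussian models under projection losses}
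\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether classical spectral estimators can be improved when the population spectrum is arbitrary. For a signal matrix of any size and rank observed in i.i.d.\ Gaussian noise, we prove that the span of the $k$ leading sample singular vectors is the unique minimax estimator among $k$-dimensional subspaces. This holds on every set of signals with prescribed singular values, for every nontrivial loss given by a monotone weighted sum of eigenvector projections, including the squared Frobenius $\sin\Theta$ loss. For Gaussian discriminant analysis, canonical correlation analysis and the two-sample covariance problem, with a nonsingular sample noise matrix, we prove that the leading sample direction maximizes the expected out-of-sample signal-to-noise ratio among affine equivariant rules. These results are exact in finite samples. They follow from an inequality for integrals of zonal polynomials, which we prove for all partitions and all dimensions.
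\end{abstract}

\section{Introduction}\label{sec:intro}

Much of multivariate statistics consists of replacing the leading eigenvectors of a population matrix by those of a sample matrix. The truncated singular value decomposition (SVD), reduced-rank regression, Fisher's discriminant analysis and canonical correlation analysis (CCA) are all of this form. In fixed dimension and large samples, likelihood theory justifies the replacement \cite{muirhead}.

In high dimensions that justification is lost, because a sample eigenvector $u_i$ spreads over many population eigenvectors $v_j$. Seo \cite{seo} measures the spreading by the weighted sums
\begin{equation}\label{eq:sum}
\sum_{j=1}^p \ell_j\langle u_i,v_j\rangle^2 ,
\end{equation}
which describe, for example, the population variance explained by $u_i$. For generalized spiked covariance matrices with $p\asymp n^\alpha$, $\alpha>1$, that paper finds the limit of \eqref{eq:sum} when $u_i$ is an outlier eigenvector.

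Such formulas say how well a spectral estimator performs. They do not say whether another estimator performs better. In a rotationally invariant model, that depends on how the sums \eqref{eq:sum} compare for \emph{all} $i$. For decreasing weights, does their conditional mean given the sample eigenvalues decrease in $i$? Limit theorems cannot settle an exact inequality of this kind, and invariance alone does not imply it (Remark \ref{rem:counter}).

In this paper, we prove the inequality in the Gaussian models behind the four methods above and in the two-sample covariance problem, with no assumption on the population spectrum. Their likelihoods are built from series of zonal polynomials $C_\kappa$ with nonnegative coefficients \cite{james}, and we show that the inequality holds term by term. For nonnegative diagonal matrices $A,B$ with decreasing entries and for decreasing weights,
\begin{equation}\label{eq:intro}
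i\ \longmapsto\ \int_{O(p)}\Big(\sum_{j=1}^p\ell_jU_{ji}^2\Big)\,C_\kappa(AUBU^\top)\dif U\quad\text{is decreasing.}
\end{equation}

\subsection{Related works}

Limits of eigenvector projections for finitely many spikes are known for signal-plus-noise matrices \cite{bgn,bdw}, including extreme aspect ratios \cite{feldman}, and for CCA \cite{bg}. Johnstone and Onatski \cite{jo} treat the models of James \cite{james} together, and obtain asymptotic power envelopes for testing a single spike. Minimax rates, up to constant factors, were obtained by Cai and Zhang \cite{cz} for singular subspaces and by Ma and Li \cite{ml} for CCA.

Less is known about exact optimality. It is classical that invariance reduces such problems to rules that are diagonal in the sample eigenbasis \cite{eaton,sn}. For a signal of rank one, the posterior density of the direction is an increasing function of a quadratic form, and the ordering of the diagonal is elementary. Compare Chamberlain's treatment of instrumental variables \cite{chamberlain}. Wahl \cite{wahl} proved lower bounds, up to constants, for principal component analysis and symmetric matrix denoising with an arbitrary prescribed spectrum. He asked whether principal component analysis is exactly minimax and admissible on such a class. We adopt his formulation. The covariance model in his question corresponds to the exponential weight of Lemma \ref{lem:exp}. We use that case only as a tool and claim no novelty for it. Our subject is the noncentral and non-orthogonal problems.

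The closest precursor of \eqref{eq:intro} comes from shrinkage estimation. Sheena and Takemura \cite{st} showed that orthogonally equivariant estimators of a Wishart scale matrix are inadmissible under Stein's loss unless they preserve the order of the eigenvalues. Sheena \cite{sheena} conjectured an extension to other invariant distributions, reduced it to an inequality for integrals of zonal polynomials, and proved that inequality for $p=2$. Statement \eqref{eq:intro} is an inequality of this kind in every dimension.

Our proof borrows three ideas: reflection arguments in the tradition of Anderson \cite{anderson55}, the triangular reduction of Gaussian matrix products \cite{newman}, and the factorization of Gindikin and Karpelevich \cite{gk}. The view of expected squared projections as transition probabilities of a random walk comes from the eigenvector moment flow of Bourgade and Yau \cite{by}.

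\subsection{An overview of main results}

Theorem \ref{thm:zonal} is the inequality \eqref{eq:intro}. The first set of consequences concerns subspaces. Theorem \ref{thm:svd} shows that, under i.i.d.\ Gaussian noise and for nontrivial losses of the form \eqref{eq:sum}, the truncated SVD is exactly minimax and admissible among subspace estimators. A competitor gains nothing from knowing all the singular values of the signal. There is no condition on the rank, the signal strength or the aspect ratio. Theorem \ref{thm:rrr} is the analogue for reduced-rank regression with unknown Gaussian noise covariance, among rules that do not depend on the coordinates of the response.

The second set concerns problems whose sample eigenvectors are not orthogonal. Theorem \ref{thm:direction} shows that Fisher's first discriminant, the first sample canonical vector and the leading two-sample eigenvector are uniformly best among affine equivariant rules, for criteria measured in the metric of the noise covariance. Theorem \ref{thm:cca} covers the span of the first $k$ canonical variates when exactly $k$ canonical correlations are nonzero.

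The results have limits. They compare expectations of losses that are linear in a projection, so they do not cover the operator norm for $k\ge2$. With an unknown noise covariance, we need a nonsingular sample noise matrix, and we do not claim minimaxity among non-equivariant rules. Theorem \ref{thm:direction} treats one direction at a time. We have not proved its analogue for subspaces.

\subsubsection*{Organization}
Section \ref{sec:model} introduces the models and their likelihoods, and Section \ref{sec:results} states the results. Appendix \ref{app:tools} proves the ordering for two special weights. Appendix \ref{app:proof} reduces the general case to these and proves the statistical theorems.

\subsubsection*{Notation}
Increasing and decreasing are meant in the weak sense. We write $\cD$ for the diagonal matrices with decreasing entries, $\cD_+$ for those with nonnegative entries, and $e_1,\dots,e_p$ for the standard basis. The entries of $A,B,L\in\cD$ are $a_j,b_j,\ell_j$. The upper left $m\times m$ block of $X$ is $X_{[m]}$. Haar probability measure on the orthogonal group $O(p)$ is $\mathrm{d}U$, and $W_p(n,\Sigma)$ is the Wishart law. When a random matrix is written as $UDU^\top$ with $D$ diagonal and sorted, $U$ is chosen uniformly among the admissible orthogonal matrices. Estimators may be randomized.

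\section{Model}\label{sec:model}

\subsection{Four Gaussian models and assumptions}

\begin{assump}\label{assump}
Let $p\ge2$ and $q\ge1$, and let $Z$ be a $p\times q$ matrix with i.i.d.\ $N(0,1)$ entries. In (ii)--(iv), $n\ge p$ and $\Sigma$ is unknown and positive definite. We consider one of the following models.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Signal plus noise.} We observe $Y=M+Z$, where $M$ is an arbitrary deterministic matrix. Put $T=YY^\top$ and $\Gamma=MM^\top$.
\item \textbf{Regression and discrimination.} We observe $Y=M+\Sigma^{1/2}Z$ and an independent $S\sim W_p(n,\Sigma)$. Put $T=YY^\top$ and $\Gamma=MM^\top$.
\item \textbf{Canonical correlation.} We observe $n+q$ independent copies of a centered nondegenerate Gaussian vector $(x,y)\in\R^p\times\R^q$. With $S_{xx},S_{xy},S_{yy}$ the sums of products, put
\[
T=S_{xy}S_{yy}^{-1}S_{yx},\quad S=S_{xx}-T,\qquad \Gamma=\Sigma_{xy}\Sigma_{yy}^{-1}\Sigma_{yx},\quad \Sigma=\Sigma_{xx}-\Gamma .
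\]
\item \textbf{Two samples.} We observe $Y=\Gamma^{1/2}Z$, with $\Gamma$ positive definite, and an independent $S\sim W_p(n,\Sigma)$. Put $T=YY^\top$.
\end{enumerate}
\end{assump}

\begin{rem}
Model (ii) is the canonical form of a regression with $p$ responses, $q$ predictors and $n+q$ observations. It also describes $q+1$ Gaussian groups with a common covariance, where $T$ and $S$ are the between-group and within-group matrices. In model (iii), regressing $x$ on $y$ shows that $S\sim W_p(n,\Sigma)$ is again independent of $T$.
\end{rem}

\subsection{Zonal polynomials and the likelihoods}

For a partition $\kappa=(\kappa_1\ge\kappa_2\ge\cdots)$, the zonal polynomial $C_\kappa(X)$ is a homogeneous symmetric polynomial of degree $|\kappa|$ in the eigenvalues of $X$. It depends only on the nonzero eigenvalues, and it vanishes if there are fewer of them than parts of $\kappa$. Also $C_{(1)}(X)=\tr X$. For $\kappa$ with at most $p$ parts, put $\kappa_{p+1}=0$ and
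\[
d_m=\kappa_m-\kappa_{m+1},\qquad \Delta_\kappa(X)=\prod_{m=1}^p(\det X_{[m]})^{d_m},\qquad \mathsf e^\kappa(X)=\prod_{m=1}^p\mathsf e_m(X)^{d_m},
\]
where $\mathsf e_m$ is the $m$th elementary symmetric polynomial of the eigenvalues.

\begin{lem}\label{lem:facts}
Let $X,X'$ be positive semidefinite $p\times p$ matrices, and let $\kappa$ range over partitions with at most $p$ parts.
\begin{enumerate}[label=(\arabic*)]
\item $C_\kappa(I)>0$ and $C_\kappa(X)=C_\kappa(I)\int\Delta_\kappa(U^\top XU)\dif U$. In particular, $0\le C_\kappa(X)\le C_\kappa(X')$ if $X\preceq X'$.
\item $\int C_\kappa(XUX'U^\top)\dif U=C_\kappa(X)C_\kappa(X')/C_\kappa(I)$.
\item $C_\kappa$ is a linear combination of those $\mathsf e^\nu$ with $|\nu|=|\kappa|$ and $\sum_{i\le m}\nu_i\le\sum_{i\le m}\kappa_i$ for all $m$. The coefficient of $\mathsf e^\kappa$ is positive.
\item With $(p/2)_\kappa>0$ the generalized Pochhammer symbol, for every real $p\times p$ matrix $N$,
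\[
e^{\tr X}=\sum_\kappa\frac{C_\kappa(X)}{|\kappa|!},\qquad \int e^{\tr NU}\dif U=\sum_\kappa\frac{C_\kappa(N^\top N)}{4^{|\kappa|}\,(p/2)_\kappa\,|\kappa|!}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
See \cite[Chapter XI]{fk} for (1), and \cite[Sections 7.2--7.4]{muirhead} for (2) and (4). For (3), both $C_\kappa$ and $\mathsf e^\kappa$ are triangular in the monomial basis for the dominance order, with positive leading coefficient \cite[Sections I.6, VI.10 and VII.3]{macdonald}.
\end{proof}

Call $\Psi=\sum_\kappa c_\kappa C_\kappa$ a \emph{positive series} if it converges on positive semidefinite matrices, all $c_\kappa\ge0$, and $c_\emptyset,c_{(1)}>0$. For $m\ge d$, let $J_{d,m}$ be the $d\times d$ random matrix with density proportional to $|\det J|^{m-d}e^{-\|J\|_F^2/2}$. A standard Gaussian $d\times m$ matrix can be realized as $J_{d,m}Q$, where $Q$ is independent of $J_{d,m}$ and uniform among matrices with orthonormal rows. If $J$ is $J_{d,m}$ or a Haar orthogonal matrix, its law is invariant under orthogonal multiplication on either side. Averaging on the right by (4) and on the left by (2) gives a positive series $\Psi_J$ with
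\begin{equation}\label{eq:expand}
\E\, e^{\tr NJ}=\Psi_J(N^\top N)\qquad\text{for all }N\in\R^{d\times d}.
\end{equation}

\begin{lem}[Likelihoods]\label{lem:lik}\leavevmode
\begin{enumerate}[label=(\arabic*)]
\item In any of the models (i)--(iv), let $\Gamma\in\cD_+$ and, where it appears, $\Sigma=I$. Then there are $A\in\cD_+$ and a positive series $\Psi$ such that $T$ has density $\Psi(AT)$ with respect to an orthogonally invariant law. Hence, if $T=UDU^\top$ with $D\in\cD_+$, the density of $U$ given $D$ is proportional to $\Psi(AUDU^\top)$.
\item In model (ii), put
\begin{equation}\label{eq:F}
F=Y^\top(S+YY^\top)^{-1}Y,\qquad \Omega=M^\top\Sigma^{-1}M .
\end{equation}
Then $F$ has density $e^{-\tr\Omega/2}\Psi(\Omega F)$ with respect to its law at $M=0$, where the positive series $\Psi$ depends only on $p,q,n$.
\end{enumerate}
\end{lem}

\begin{proof}
These expansions are classical \cite{james}. We give an argument that includes singular $T$ and $F$.

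(1) In (i) and (ii), $Y$ has density $e^{-\|M\|_F^2/2}e^{\tr Y^\top M}$ with respect to the law of $Z$. The density of $T$ is the average of this function over $Y\mapsto YO$, $O\in O(q)$. So \eqref{eq:expand} applies with $A=\Gamma$.

In (iii), we may take $\Sigma_{yy}=I$ and $x=Ky+\varepsilon$, where $KK^\top=\Gamma$. Write the $y$-sample as $JQ$ with $J=J_{q,n+q}$, and let $Y$ be the $x$-sample multiplied by $Q^\top$. Then $T=YY^\top$ and $Y=KJ+Z$, with $Z$ independent of $J$. The density of $Y$ with respect to the law of $Z$ is
\[
\E_J\,e^{\tr Y^\top KJ-\|KJ\|_F^2/2}=\mathrm{const}\cdot\E_J\,e^{\tr Y^\top K(I+K^\top K)^{-1/2}J},
\]
by the substitution $J\mapsto(I+K^\top K)^{-1/2}J$. So \eqref{eq:expand} applies with $A=\Gamma(I+\Gamma)^{-1}$.

In (iv), let $\theta$ be the smallest entry of $\Gamma$. The density of $Y$ with respect to the law of $\theta^{1/2}Z$ is proportional to $e^{\tr AT}$ with $A=(\theta^{-1}I-\Gamma^{-1})/2$.

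(2) We may take $\Sigma=I$ and $S=Z'Z'^\top$, with $Z'$ a standard Gaussian $p\times n$ matrix. At $M=0$, write $(Y,Z')=J(Q_1,Q_2)$ with $J=J_{p,n+q}$, so that $F=Q_1^\top Q_1$. By \eqref{eq:expand}, the conditional mean of the likelihood ratio $e^{-\tr\Omega/2}e^{\tr Q_1M^\top J}$ given $Q_1$ is $e^{-\tr\Omega/2}\Psi_J(MFM^\top)$. This equals $e^{-\tr\Omega/2}\Psi_J(\Omega F)$.
\end{proof}

\section{Main results}\label{sec:results}

\subsection{An inequality for zonal polynomials}

\begin{defn}[Ordered law]
A random orthogonal matrix $U$, or its law, is \emph{ordered} if $\E\,U^\top LU\in\cD$ for every $L\in\cD$.
\end{defn}

The $i$th diagonal entry of $U^\top LU$ is the sum \eqref{eq:sum} when $U_{ji}=\langle u_i,v_j\rangle$. Mixtures and weak limits of ordered laws are ordered. So is a product of independent ordered matrices, by taking the expectations one at a time.

\begin{thm}\label{thm:zonal}
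For every $p$, every partition $\kappa$, all $A,B\in\cD_+$ and all $L\in\cD$,
\begin{equation}\label{eq:zonal}
\int_{O(p)}U^\top LU\;C_\kappa(AUBU^\top)\dif U\ \in\ \cD .
\end{equation}
Consequently, for every positive series $\Psi$, the law with density proportional to $\Psi(AUBU^\top)$ is ordered. Under this law, the $i$th diagonal entry of $\E\,U^\top LU$ is strictly larger than the next one whenever $b_i>b_{i+1}$, $a_1>a_p$ and $\ell_1>\ell_p$.
\end{thm}

\subsection{Singular subspaces}

Let $f$ be an increasing real function, and let $\Omega$ be positive semidefinite with eigenvalues $\omega_1\ge\omega_2\ge\cdots$. For an orthogonal projection $P$ of rank $k$, define the \emph{projection loss}
\begin{equation}\label{eq:loss}
\cL_f(P,\Omega)=\sum_{j\le k}f(\omega_j)-\tr\big(Pf(\Omega)\big).
\end{equation}
If $\omega_k>\omega_{k+1}$ and $f$ is the indicator of $[\omega_k,\infty)$, this is $\|\sin\Theta\|_F^2$ between the range of $P$ and the leading $k$-dimensional eigenspace of $\Omega$. If $f(x)=x$ and $\Omega=MM^\top$, it is the amount by which $\|M-PM\|_F^2$ exceeds the Eckart--Young minimum. In this subsection, estimators take values in the orthogonal projections of rank $k$.

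\begin{thm}\label{thm:svd}
Consider model (i), with $1\le k\le q$ and $k<p$. Let $\widehat P_k$ be the projection onto the $k$ leading left singular vectors of $Y$. Fix any $M_0\in\R^{p\times q}$ and any increasing $f$.
\begin{enumerate}[label=(\roman*)]
\item The risk of $\widehat P_k$ is constant on the set of signals $M=OM_0O'$, $(O,O')\in O(p)\times O(q)$. Every estimator $\widehat P$ satisfies
\begin{equation}\label{eq:bayes}
\iint\E_{M}\,\cL_f(\widehat P,MM^\top)\dif O\dif O'\ \ge\ \E_{M_0}\,\cL_f(\widehat P_k,M_0M_0^\top).
\end{equation}
\item If $f(M_0M_0^\top)$ is not a multiple of the identity, equality holds only if $\widehat P=\widehat P_k$ almost surely. Thus $\widehat P_k$ is admissible on this set, and it is the unique minimax estimator there.
\end{enumerate}
\end{thm}

The competitor may depend on $M_0$ and $f$, while $\widehat P_k$ depends on neither. It follows that $\widehat P_k$ is exactly minimax over every class defined through singular values, such as the matrices of rank $k$ whose $k$th singular value exceeds a given level. An estimator that is equivariant under left rotations and invariant under right rotations has constant risk on each set in (i). So $\widehat P_k$ is at least as good as any such estimator at \emph{every} $M$. Right singular subspaces are covered by transposition.

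\begin{example}[Ultra-high dimension]
Let $q\to\infty$ and $p/q\to\infty$. Let $M$ have fixed rank $k$ and singular values $\tau_i(pq)^{1/4}$, with $\tau_1>\dots>\tau_k>1$. Feldman \cite{feldman} shows that, for $i,j\le k$, the squared overlap of the $i$th sample and $j$th true right singular vectors tends to $\delta_{ij}(1-\tau_i^{-4})$. By Theorem \ref{thm:svd}, the minimax value of $\E\|\sin\Theta\|_F^2$ for the right singular subspace therefore tends to $\sum_i\tau_i^{-4}$.
\end{example}

\begin{example}[More noise never helps]
For $0<t<1$ and an independent copy $Z'$ of $Z$, the matrix $tY+\sqrt{1-t^2}Z'$ has the law of $tM+Z$. Its truncated SVD is an equivariant randomized estimator based on $Y$. Hence, if the $k$th and $(k+1)$th singular values of $M$ differ, $\E\|\sin\Theta\|_F^2$ for the truncated SVD of $tM+Z$ is a decreasing function of $t>0$.
\end{example}

\begin{rem}\label{rem:counter}
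Rotational invariance of the noise is not enough. Let $M=\diag(1,0)$ and $Y=M+2O$, with $O$ Haar on $O(2)$. Then
\[
(YY^\top)_{11}-(YY^\top)_{22}=1+4O_{11}=\|Y\|_F^2-8 .
\]
On the event $\|Y\|_F^2<8$, which has positive probability, the second left singular vector is strictly closer to $e_1$ than the first. Switching to it on this event is an equivariant rule that beats the SVD.
\end{rem}

We now let the noise covariance be unknown. In model (ii), an estimator is unchanged by all invertible linear transformations of the response exactly when it depends on the data only through the matrix $F$ in \eqref{eq:F}. Let $\widehat\Pi_k$ be the projection onto the $k$ leading eigenvectors of $F$, which are those of $Y^\top S^{-1}Y$. The reduced-rank regression estimator of Anderson \cite{anderson51} is $Y\widehat\Pi_k$.

\begin{thm}\label{thm:rrr}
Consider model (ii), with $1\le k\le p$ and $k<q$. Fix any $M_0$, $\Sigma$ and increasing $f$, and put $\Omega_0=M_0^\top\Sigma^{-1}M_0$. The risk of $\widehat\Pi_k$ under $\cL_f(\cdot,\Omega)$ is constant on the set of signals $M=M_0O^\top$, $O\in O(q)$. Every estimator $\widehat\Pi$ based on $F$ satisfies
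\[
\int\E_{M,\Sigma}\,\cL_f(\widehat\Pi,O\Omega_0O^\top)\dif O\ \ge\ \E_{M_0,\Sigma}\,\cL_f(\widehat\Pi_k,\Omega_0).
\]
If $f(\Omega_0)$ is not a multiple of the identity, equality holds only if $\widehat\Pi=\widehat\Pi_k$ almost surely.
\end{thm}

\subsection{Discriminant and canonical directions}

In models (ii)--(iv), the population and sample directions are defined by
\[
\Gamma v_j=\theta_j\Sigma v_j,\quad v_i^\top\Sigma v_j=\delta_{ij},\qquad\qquad Tg_j=\lambda_jSg_j,\quad g_i^\top Sg_j=\delta_{ij},
\]
with $\theta_j$ and $\lambda_j$ decreasing. Put $\Lambda=\diag(\lambda_j)$ and $r=\min(p,q)$. Almost surely $\lambda_1>\dots>\lambda_r>0$, and the other $\lambda_j$ vanish. For an increasing $f$ and $g\ne0$, the analogue of \eqref{eq:sum} is
\begin{equation}\label{eq:score}
\cR_f(g)=\sum_{j=1}^pf(\theta_j)\,\frac{(g^\top\Sigma v_j)^2}{g^\top\Sigma g}.
\end{equation}
For $f(x)=x$, this is the out-of-sample signal-to-noise ratio $g^\top\Gamma g/g^\top\Sigma g$. In model (ii) that ratio is Fisher's criterion. In model (iii) it equals $\rho^2/(1-\rho^2)$, where $\rho$ is the population multiple correlation of $g^\top x$ with $y$. If $\theta_1>\theta_2$ and $f$ is the indicator of $[\theta_1,\infty)$, then \eqref{eq:score} is the squared cosine between $g$ and $v_1$ in the metric $\Sigma$.

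A rule $\widehat g(T,S)$, with values in the lines or subspaces of $\R^p$, is \emph{affine equivariant} if $\widehat g(HTH^\top,HSH^\top)$ has the law of $H^{-\top}\widehat g(T,S)$ for all $(T,S)$ and all invertible $H$. This says that the estimated variate does not depend on the coordinates in which the data are recorded.

\begin{thm}\label{thm:direction}
Consider any of the models (ii)--(iv), with arbitrary parameters, and let $f$ be increasing.
\begin{enumerate}[label=(\roman*)]
\item Almost surely, $\E[\cR_f(g_1)\mid\Lambda]\ge\E[\cR_f(g_2)\mid\Lambda]\ge\dots\ge\E[\cR_f(g_r)\mid\Lambda]$.
\item Every affine equivariant line-valued rule satisfies $\E\,\cR_f(\widehat g)\le\E\,\cR_f(g_1)$.
\end{enumerate}
\end{thm}

The accuracy of CCA is also measured by the angles between the estimated and true variates evaluated on the sample, as in \cite{bg}. For this loss we can treat several variates at once. Let $\mathsf X$ be the $p\times(n+q)$ matrix of the $x$-sample.

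\begin{thm}\label{thm:cca}
In model (iii), suppose that exactly $k$ canonical correlations are nonzero, where $1\le k<p$. Let $\cV=\spn(v_1,\dots,v_k)$. Among affine equivariant rules $\widehat\cV$ of dimension $k$, the risk $\E\|\sin\Theta(\mathsf X^\top\widehat\cV,\mathsf X^\top\cV)\|_F^2$ is minimized by $\spn(g_1,\dots,g_k)$.
\end{thm}

\appendix

\section{Two ordered laws}\label{app:tools}

For $A,B\in\cD$, let $\mathsf H(A,B)$ be the law on $O(p)$ with density proportional to $e^{\tr AUBU^\top}$. Transposition maps it to $\mathsf H(B,A)$. All densities on $O(p)$ in this paper are unchanged when a column of $U$ changes sign. Therefore $\E\,U^\top LU$ is always diagonal, and only the order of its entries is in question.

The first lemma is stated for a ratio of quadratic forms, because Theorem \ref{thm:direction} needs that generality.

\begin{lem}[Exponential weight]\label{lem:exp}
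Let $A,B,L\in\cD$ and $U\sim\mathsf H(A,B)$.
\begin{enumerate}[label=(\arabic*)]
\item Suppose that $A$ is positive definite, and put $\Phi(x)=x^\top LA^{-1}x/x^\top A^{-1}x$. Then $\E\,\Phi(Uw)\le\E\,\Phi(Ue_i)$ for every $i$ and every nonzero $w\in\spn(e_i,\dots,e_p)$.
\item $U$ is ordered.
\end{enumerate}
\end{lem}

\begin{proof}
(1) By continuity, assume that $A$ and $B$ have strictly decreasing entries and that $w_i\ne0$. Then $w(t)=e^{tB}w/\|e^{tB}w\|$ tends to $\pm e_i$ as $t\to\infty$. It suffices to show that $\E\,\Phi(Uw(t))$ is increasing. Fix $t$, and put $x=Uw(t)$ and $W=UBU^\top$. Then $\dot x=(I-xx^\top)Wx$.

Almost surely, no coordinate of $x$ vanishes. Let $y_1,\dots,y_{p-1}$ be orthonormal eigenvectors of the compression of $A$ to $x^\perp$, chosen as measurable functions of $x$. Thus
\begin{equation}\label{eq:arrow}
Ay_l=\mu_ly_l+\xi_lx,\qquad \mu_l>0 .
\end{equation}
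Here $\xi_l\ne0$, since no eigenvector of $A$ is orthogonal to $x$. Choose the sign of $y_l$ so that $\xi_l>0$. With $\eta_l=y_l^\top Wx$,
\begin{equation}\label{eq:deriv}
\frac{\mathrm d}{\mathrm dt}\E\,\Phi(Uw(t))=\sum_{l=1}^{p-1}\E\big[\partial_{y_l}\Phi(x)\,\eta_l\big].
\end{equation}
We show that each term is nonnegative, and drop the index $l$.

By \eqref{eq:arrow}, $A^{-1}y=\mu^{-1}(y-\xi A^{-1}x)$. Since $x^\top y=0$, this gives
\[
\partial_y\Phi(x)=\frac{2\big(x^\top LA^{-1}y-\Phi(x)\,x^\top A^{-1}y\big)}{x^\top A^{-1}x}=\frac{2\,x^\top Ly}{\mu\,x^\top A^{-1}x}.
\]
Again by \eqref{eq:arrow}, $x_jy_j=\xi x_j^2/(a_j-\mu)$. These numbers sum to zero, and they are positive up to some index and negative after it. As $\ell_j$ is decreasing, $x^\top Ly\ge0$. Hence $\partial_y\Phi(x)\ge0$.

Let $R=I-2yy^\top$. The map $U\mapsto RU$ fixes $x$. It preserves Haar measure, because Haar measure conditioned on $Uw(t)=x$ is invariant under left multiplication by the stabilizer of $x$. By \eqref{eq:arrow}, $RAR=A-2\xi(xy^\top+yx^\top)$. So the map sends $\eta$ to $-\eta$ and $\tr AW$ to $\tr AW-4\xi\eta$. Therefore
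\[
\int\partial_y\Phi(x)\,\eta\,e^{\tr AW}\dif U=\frac12\int\partial_y\Phi(x)\,\eta\,(1-e^{-4\xi\eta})\,e^{\tr AW}\dif U\ge0 .
\]

(2) Replacing $A$ by $A+sI$ does not change the law of $U$. As $s\to\infty$, the corresponding $\Phi(x)$ tends to $x^\top Lx$ uniformly on the unit sphere. Apply (1) with $w=e_{i+1}$.
\end{proof}

The second law is what remains of a zonal weight when the entries of $A$ and of $B$ are on widely separated scales. Fix $\kappa$ with at most $p$ parts, and let $\mathsf Z_\infty$ be the law on $O(p)$ with density proportional to $\prod_{m=1}^p(\det U_{[m]})^{2d_m}$.

\begin{lem}[Principal minor weight]\label{lem:minor}
The law $\mathsf Z_\infty$ is ordered.
\end{lem}

\begin{proof}
\emph{Step 1: factorization.} Let $v^\top$ be the first row of $U$. Almost surely $v_1\ne0$. Put
\[
r_j=(v_1^2+\dots+v_j^2)^{1/2},\qquad h_j=r_j^{-1}(v_1,\dots,v_j,0,\dots,0)^\top .
\]
For $j\ge2$, define $\alpha_j\in(-\pi/2,\pi/2)$ by $\sin\alpha_j=v_j/r_j$. Then
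\begin{equation}\label{eq:givens}
h_j=\cos\alpha_j\,h_{j-1}+\sin\alpha_j\,e_j,\qquad\text{and we set}\qquad z_j=-\sin\alpha_j\,h_{j-1}+\cos\alpha_j\,e_j .
\end{equation}
By induction, $h_m,z_2,\dots,z_m$ is an orthonormal basis of $\spn(e_1,\dots,e_m)$. Since $h_p=v$, we can write
\[
U=\diag(1,U')\,(v,z_2,\dots,z_p)^\top,\qquad U'\in O(p-1).
\]
Under Haar measure, $U'$ is Haar and independent of $v$. The angles $\alpha_j$ are symmetric, independent of each other and of the sign of $v_1$, and $\sin^2\alpha_j\sim\mathrm{Beta}(\frac12,\frac{j-1}2)$.

Express the rows of $U_{[m]}$ in the basis $h_m,z_2,\dots,z_m$. The first row becomes $(r_m,0,\dots,0)$, and the lower right block becomes $U'_{[m-1]}$. Hence
\[
|\det U_{[m]}|=r_m\,|\det U'_{[m-1]}|,\qquad r_m=\prod_{j>m}\cos\alpha_j .
\]
The weight is therefore $\prod_{j\ge2}(\cos\alpha_j)^{2(\kappa_1-\kappa_j)}$ times the weight of $U'$ for the partition $(\kappa_2,\dots,\kappa_p)$. So under $\mathsf Z_\infty$ the independence and symmetry persist, $U'$ has the law $\mathsf Z_\infty$ of that shorter partition, and
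\[
\E\sin^2\alpha_j=(j+2\kappa_1-2\kappa_j)^{-1}.
\]

\emph{Step 2: a recursion.} Fix $L\in\cD$. For $1\le a\le p$, let $c_{aa},\dots,c_{ap}$ be the diagonal entries of $\E\,U^\top\diag(\ell_a,\dots,\ell_p)U$ in dimension $p-a+1$, for the partition $(\kappa_a,\dots,\kappa_p)$. Put
\[
\pi_{aj}=(j-a+1+2\kappa_a-2\kappa_j)^{-1},\qquad a\le j .
\]
Averaging over $U'$ turns $U^\top LU$ into $\ell_1h_ph_p^\top+\sum_{j\ge2}c_{2j}z_jz_j^\top$. By \eqref{eq:givens}, averaging over $\alpha_j$ turns $\gamma h_jh_j^\top+cz_jz_j^\top$ into
\[
\big((1-\pi_{1j})\gamma+\pi_{1j}c\big)h_{j-1}h_{j-1}^\top+\big(\pi_{1j}\gamma+(1-\pi_{1j})c\big)e_je_j^\top .
\]
Average over $\alpha_p,\dots,\alpha_2$ in turn, and do the same for each $a$. We obtain numbers $\gamma_{aj}$ with $\gamma_{ap}=\ell_a$, $c_{aa}=\gamma_{aa}$ and, for $a<j\le p$,
\begin{equation}\label{eq:rec}
\gamma_{a,j-1}=(1-\pi_{aj})\gamma_{aj}+\pi_{aj}c_{a+1,j},\qquad c_{aj}=\pi_{aj}\gamma_{aj}+(1-\pi_{aj})c_{a+1,j}.
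\end{equation}

\emph{Step 3: monotonicity.} We first prove, by downward induction on $a$, that
\begin{equation}\label{eq:claim}
\gamma_{aj}\ge c_{a+1,j}\qquad\text{for }a<j\le p .
\end{equation}
The claim is void for $a=p$. Assume it for $a+1$. By \eqref{eq:rec}, $\gamma_{a+1,j}\ge c_{a+1,j}$ for $j\ge a+1$, and $c_{a+1,j}\ge c_{a+2,j}$ for $j\ge a+2$. So it is enough to show $\gamma_{aj}\ge\gamma_{a+1,j}$ for $j\ge a+1$. For $j=p$ this is $\ell_a\ge\ell_{a+1}$. If it holds for some $j\ge a+2$, then, using $\pi_{aj}\le\pi_{a+1,j}$,
\begin{align*}
\gamma_{a,j-1}&\ge(1-\pi_{aj})\gamma_{a+1,j}+\pi_{aj}c_{a+2,j}\\
&\ge(1-\pi_{a+1,j})\gamma_{a+1,j}+\pi_{a+1,j}c_{a+2,j}=\gamma_{a+1,j-1}.
\end{align*}
This proves \eqref{eq:claim}.

Finally, $\pi_{aj}^{-1}-\pi_{a,j-1}^{-1}=1+2d_{j-1}$. Together with \eqref{eq:rec}, this gives for $a<j\le p$
\[
c_{a,j-1}-c_{aj}=(1-\pi_{a,j-1})(c_{a+1,j-1}-c_{a+1,j})+2d_{j-1}\pi_{a,j-1}\pi_{aj}\,(\gamma_{aj}-c_{a+1,j}).
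\]
The first term is absent when $j=a+1$, since $\pi_{aa}=1$. By \eqref{eq:claim} and downward induction on $a$, every $c_{aj}$ is decreasing in $j$. The case $a=1$ is the lemma.
\end{proof}

\section{Proof of the main results}\label{app:proof}

\subsection{Proof of Theorem \ref{thm:zonal}}

We split off an exponential factor on either side of $U$, at the price of replacing $A$ and $B$ by random matrices. Repeating this separates the scales of their entries, and the middle factor converges to $\mathsf Z_\infty$.

We may assume that $\kappa$ has at most $p$ parts and, by continuity, that $A$ and $B$ are positive definite. By Lemma \ref{lem:facts} (2),
\[
\mathsf Z(A,B)(\mathrm dU)=\frac{C_\kappa(I)\,C_\kappa(AUBU^\top)}{C_\kappa(A)\,C_\kappa(B)}\dif U
\]
is a probability law. Transposition maps it to $\mathsf Z(B,A)$. We must show that it is ordered.

\medskip\noindent\emph{Step 1: splitting.} Let $N$ be a standard Gaussian $p\times p$ matrix, and put $W=A^{1/2}NN^\top A^{1/2}$. The law of $NN^\top$ is orthogonally invariant. So Lemma \ref{lem:facts} (2) gives, for positive semidefinite $X$,
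\begin{equation}\label{eq:eigen}
\E\,C_\kappa(WX)=\zeta\,C_\kappa(AX),\qquad \zeta=\E\,C_\kappa(NN^\top)/C_\kappa(I).
\end{equation}
Write $W=VA'V^\top$ with $A'\in\cD_+$, and let $\mathsf P(A,\cdot)$ be the law of $A'$. By the Wishart density, the law of $V$ given $A'$ is $\mathsf H(-A^{-1}/2,A')$. Since $-A^{-1}/2\in\cD$, Lemma \ref{lem:exp} shows that both $V$ and $V^\top$ are ordered given $A'$. By \eqref{eq:eigen} with $X=I$,
\[
\mathsf P_\kappa(A,\mathrm dA')=\frac{C_\kappa(A')}{\zeta\,C_\kappa(A)}\,\mathsf P(A,\mathrm dA')
\]
is a Markov kernel. Draw $A'\sim\mathsf P_\kappa(A,\cdot)$, and then independently $V\sim\mathsf H(-A^{-1}/2,A')$ and $U'\sim\mathsf Z(A',B)$. In the density of $VU'$ the factors $C_\kappa(A')$ cancel, leaving
\[
\frac{C_\kappa(I)\,\E\,C_\kappa(WUBU^\top)}{\zeta\,C_\kappa(A)\,C_\kappa(B)} .
\]
By \eqref{eq:eigen}, $VU'\sim\mathsf Z(A,B)$.

Let $(A_t)$ and $(B_t)$ be independent Markov chains with kernel $\mathsf P_\kappa$, started at $A$ and $B$. Apply the splitting $t$ times on the left and, after transposition, $t$ times on the right. This shows that $\mathsf Z(A,B)$ is the law of
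\begin{equation}\label{eq:product}
V_1\cdots V_t\;U_t\;\widetilde V_t^\top\cdots\widetilde V_1^\top .
\end{equation}
Given the two chains, the factors are independent, $U_t\sim\mathsf Z(A_t,B_t)$, and every other factor is ordered. If $U_t$ is replaced by an independent matrix with law $\mathsf Z_\infty$, the product is ordered by Lemma \ref{lem:minor}. It therefore suffices to prove
\begin{equation}\label{eq:tv}
d_{\mathrm{TV}}\big(\mathsf Z(A_t,B_t),\mathsf Z_\infty\big)\to0\quad\text{in probability as }t\to\infty .
\end{equation}

\medskip\noindent\emph{Step 2: the scales separate.} For a positive definite $X$ with eigenvalues $x_1\ge\dots\ge x_p$, let $\varrho(X)=\max_{m<p}x_{m+1}/x_m$. We claim that $\varrho(A_t)\to0$ in probability. The same then holds for $B_t$.

Let $\Xi=N_1\cdots N_t$ be a product of independent copies of $N$. By orthogonal invariance, $t$ steps of $\mathsf P$ give the law of the spectrum of $\Xi^\top A\Xi$. So $t$ steps of $\mathsf P_\kappa$ give the same law reweighted by $C_\kappa(\Xi^\top A\Xi)/(\zeta^tC_\kappa(A))$. Now
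\[
C_\kappa(\Xi^\top A\Xi)\le a_1^{|\kappa|}C_\kappa(\Xi^\top\Xi),\qquad \varrho(\Xi^\top A\Xi)\le(a_1/a_p)\,\varrho(\Xi^\top\Xi),
\]
so it is enough to treat $A=I$. By Lemma \ref{lem:facts} (1) and the right invariance of the law of $\Xi$, the weight may then be replaced by $\zeta^{-t}\Delta_\kappa(\Xi^\top\Xi)$ without changing the law of the spectrum.

Successive QR decompositions give $\Xi=QR_1\cdots R_t$, with $Q$ orthogonal and the $R_s$ i.i.d.\ upper triangular. Their entries are independent, standard Gaussian above the diagonal, and $(R_s)_{ii}^2\sim\chi^2_{p-i+1}$. Moreover,
\[
\Delta_\kappa(\Xi^\top\Xi)=\prod_{s=1}^t\prod_{i=1}^p(R_s)_{ii}^{2\kappa_i}.
\]
After reweighting, the $R_s$ are thus still i.i.d., now with $(R_s)_{ii}^2\sim\chi^2_{p-i+1+2\kappa_i}$. The numbers $\beta_i=\E\log(R_s)_{ii}$ are strictly decreasing in $i$.

The exterior power $\wedge^mR_s$ is triangular in the lexicographic basis, with diagonal entries $\prod_{i\in\mathcal I}(R_s)_{ii}$ for $|\mathcal I|=m$. An entry of $\wedge^m(R_1\cdots R_t)$ is therefore a sum of polynomially many (in $t$) products, each with a bounded number of off-diagonal factors. Almost surely these factors are at most $e^{o(t)}$ in absolute value. By the strong law,
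\[
\sum_{s'<s\le s''}\log(R_s)_{ii}=(s''-s')\beta_i+o(t)\quad\text{uniformly in }s'\le s''\le t .
\]
Hence $\log\|\wedge^m(R_1\cdots R_t)\|=t(\beta_1+\dots+\beta_m)+o(t)$, where the first diagonal entry gives the lower bound. So the $m$th singular value of $\Xi$ is $e^{t\beta_m+o(t)}$, which proves the claim.

\medskip\noindent\emph{Step 3: the limit.} Consider positive definite $A,B\in\cD$ with $\varrho(A),\varrho(B)\to0$. By the Cauchy--Binet formula, uniformly in $U$,
\[
\mathsf e_m(AUBU^\top)=\sum_{|\mathcal I|=|\mathcal J|=m}(\det U_{\mathcal I\mathcal J})^2\prod_{i\in\mathcal I}a_i\prod_{j\in\mathcal J}b_j=\Big((\det U_{[m]})^2+o(1)\Big)\prod_{i\le m}a_ib_i .
\]
Write $a^\nu=\prod_ia_i^{\nu_i}$. Then $\mathsf e^\nu(AUBU^\top)=O(a^\nu b^\nu)$. For each $\nu\ne\kappa$ in Lemma \ref{lem:facts} (3),
\[
a^\nu/a^\kappa=\prod_{m<p}(a_{m+1}/a_m)^{\sum_{i\le m}(\kappa_i-\nu_i)}\to0,
\]
and likewise for $b$. So $C_\kappa(AUBU^\top)/(a^\kappa b^\kappa)$ converges uniformly to a positive multiple of $\prod_m(\det U_{[m]})^{2d_m}$. With Step 2 this gives \eqref{eq:tv}, and \eqref{eq:zonal} follows.

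\medskip\noindent\emph{Step 4: positive series.} Summing \eqref{eq:zonal} shows that the law with density proportional to $\Psi(AUBU^\top)$ is ordered. For strictness, it suffices to look at the term $\kappa=(1)$. Let $u_i$ be the columns of a Haar matrix. For $j\ne i$, we have $\E[u_j^\top Au_j\mid u_i]=(\tr A-u_i^\top Au_i)/(p-1)$. Hence
\[
\E\big[u_i^\top Lu_i\,\tr(AUBU^\top)\big]=\mathrm{const}+\frac{p}{p-1}\operatorname{Cov}(u_1^\top Lu_1,u_1^\top Au_1)\,b_i ,
\]
with a constant independent of $i$. The covariance equals
\[
\frac{2}{p^2(p+2)}\sum_{j<j'}(\ell_j-\ell_{j'})(a_j-a_{j'}),
\]
which is positive if $a_1>a_p$ and $\ell_1>\ell_p$. \qed

\subsection{Proof of Theorems \ref{thm:svd} and \ref{thm:rrr}}

In both theorems, equivariance shows that the spectral estimator has constant risk.

For Theorem \ref{thm:svd}, we may assume that $A=M_0M_0^\top\in\cD_+$, and we put $L=f(A)\in\cD$. Let $O,O'$ be independent Haar matrices and $M=OM_0O'$. By \eqref{eq:expand}, the posterior density of $O$ given $Y$ is proportional to
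\[
\int e^{\tr Y^\top OM_0O'}\dif O'=\Psi(AO^\top YY^\top O)
\]
for a positive series $\Psi$. Write $YY^\top=\widehat UB\widehat U^\top$ with $B\in\cD_+$. The posterior density of $U=O^\top\widehat U$ is proportional to $\Psi(AUBU^\top)$. By Theorem \ref{thm:zonal},
\[
\E[f(MM^\top)\mid Y]=\widehat U\,\bar L\,\widehat U^\top\qquad\text{for some }\bar L\in\cD .
\]
The posterior expected loss of a projection $P$ is thus $\sum_{j\le k}\ell_j-\tr(P\widehat U\bar L\widehat U^\top)$. By Ky Fan's maximum principle, $\widehat P_k$ minimizes it, and is the only minimizer if $\bar\ell_k>\bar\ell_{k+1}$. Taking expectations gives \eqref{eq:bayes}.

If $L$ is not scalar, then $\ell_1>\ell_p$ and $a_1>a_p$. Also $b_k>b_{k+1}$ almost surely, since $k\le q$. So $\bar\ell_k>\bar\ell_{k+1}$ by Theorem \ref{thm:zonal}, and equality in \eqref{eq:bayes} forces $\widehat P=\widehat P_k$ almost surely. This holds under every $M$, since the laws of $Y$ are mutually absolutely continuous. An estimator whose risk never exceeds the constant risk of $\widehat P_k$ attains equality in \eqref{eq:bayes}. This proves admissibility and unique minimaxity.

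For Theorem \ref{thm:rrr}, we may assume that $A=\Omega_0\in\cD_+$. By Lemma \ref{lem:lik} (2), the posterior density of a Haar matrix $O$ given $F$ is proportional to $\Psi(AO^\top FO)$. The same argument applies in dimension $q$, with $F$ in place of $YY^\top$. \qed

\subsection{Proof of Theorem \ref{thm:direction}}

By equivariance, we may assume that $\Sigma=I$ and $\Gamma\in\cD_+$. Then $\cR_f(g)=g^\top Lg/\|g\|^2$ with $L=f(\Gamma)\in\cD$. The matrix $G=(g_1,\dots,g_p)$ solves
\begin{equation}\label{eq:G}
G^\top SG=I,\qquad G^\top TG=\Lambda .
\end{equation}
Almost surely, the other solutions are the matrices $GO$ with $O$ in the group $\mathcal K=\{\pm1\}^r\times O(p-r)$. For $w\ne0$, let $\bar\cR(w)$ be the Haar average of $\cR_f(GOw)$ over $O\in\mathcal K$. We claim that for $i\le r$ and nonzero $w\in\spn(e_i,\dots,e_p)$,
\begin{equation}\label{eq:key}
\E[\bar\cR(w)\mid\Lambda]\le\E[\cR_f(g_i)\mid\Lambda]\quad\text{almost surely.}
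\end{equation}

Write $T=UDU^\top$ with $D\in\cD_+$. By Lemma \ref{lem:lik} (1) and Theorem \ref{thm:zonal}, $\bar L=\E[U^\top LU\mid D]$ belongs to $\cD$. Since $T$ may be singular, we first replace it by $T+\epsilon I$ with $\epsilon>0$. Put $D_\epsilon=D+\epsilon I$, and write
\[
D_\epsilon^{-1/2}U^\top SUD_\epsilon^{-1/2}=V\Lambda_\epsilon^{-1}V^\top,\qquad\Lambda_\epsilon\in\cD_+ .
\]
Given $(U,D)$, the left side has law $W_p(n,D_\epsilon^{-1})$. So $(V,\Lambda_\epsilon)$ is independent of $U$ given $D$. The law of $V$ given $(D,\Lambda_\epsilon)$ is $\mathsf H(D_\epsilon,-\Lambda_\epsilon^{-1}/2)$, and both arguments are in $\cD$. The matrix
\[
G_\epsilon=UD_\epsilon^{-1/2}V\Lambda_\epsilon^{1/2}
\]
solves \eqref{eq:G} for $T+\epsilon I$ and $\Lambda_\epsilon$. With $x=V\Lambda_\epsilon^{1/2}w$, the norm $\|G_\epsilon w\|^2=x^\top D_\epsilon^{-1}x$ does not involve $U$. Averaging over $U$ therefore gives
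\[
\E\big[\cR_f(G_\epsilon w)\mid D,V,\Lambda_\epsilon\big]=\frac{x^\top\bar LD_\epsilon^{-1}x}{x^\top D_\epsilon^{-1}x}.
\]
This is the function $\Phi$ of Lemma \ref{lem:exp} (1) with $A=D_\epsilon$, and $\Lambda_\epsilon^{1/2}w\in\spn(e_i,\dots,e_p)$. Hence
\[
\E[\cR_f(G_\epsilon w)\mid D,\Lambda_\epsilon]\le\E[\cR_f(G_\epsilon e_i)\mid D,\Lambda_\epsilon].
\]
Since $i\le r$, the group $\mathcal K$ preserves $\spn(e_i,\dots,e_p)$. So for every bounded continuous $h\ge0$,
\[
\E\Big[h(\Lambda_\epsilon)\int_{\mathcal K}\cR_f(G_\epsilon Ow)\dif O\Big]\le\E\big[h(\Lambda_\epsilon)\,\cR_f(G_\epsilon e_i)\big].
\]
Let $\epsilon\downarrow0$ along a sequence. Then $\Lambda_\epsilon\to\Lambda$. The matrices $G_\epsilon$ stay bounded, because $G_\epsilon^\top SG_\epsilon=I$. Each of their limit points solves \eqref{eq:G}, and so lies in $G\mathcal K$. Thus the integral over $\mathcal K$ tends to $\bar\cR(w)$, and $\cR_f(G_\epsilon e_i)\to\cR_f(g_i)$. Bounded convergence gives \eqref{eq:key}.

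Part (i) is the case $w=e_{i+1}$. For (ii), use a regular conditional distribution given $\Lambda$. The left side of \eqref{eq:key} is then continuous in $w$, so with $i=1$ the inequality holds almost surely for all $w$ at once. By equivariance, given $(T,S)$ the line $\widehat g(T,S)$ has the law of $GO\,\widehat g(\Lambda,I)$, for every $O\in\mathcal K$. Let $\delta_\Lambda$ be the law of $\widehat g(\Lambda,I)$ for fixed $\Lambda$. Then
\[
\E\,\cR_f(\widehat g)=\E\int\E[\bar\cR(w)\mid\Lambda]\,\delta_\Lambda(\mathrm dw)\le\E\,\cR_f(g_1),
\]
as claimed. \qed

\subsection{Proof of Theorem \ref{thm:cca}}

Condition on $\mathsf X$, and put $H=S_{xx}^{1/2}$ and $K=\Sigma_{yx}\Sigma_{xx}^{-1}$. The pair
\[
Y'=S_{yx}H^{-1},\qquad S'=S_{yy}-Y'Y'^\top
\]
follows model (ii) with $p$ and $q$ exchanged, mean $KH$, and $n+q-p\ge q$ degrees of freedom. Its matrix \eqref{eq:F} is $F=H^{-1}TH^{-1}$, whose $k$ leading eigenvectors span $H\spn(g_1,\dots,g_k)$. Since $\cV$ is the range of $K^\top$, its matrix $\Omega$ has rank $k$ and range $H\cV$.

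Because $\mathsf X\mathsf X^\top=H^2$, the angles between $\mathsf X^\top\widehat\cV$ and $\mathsf X^\top\cV$ equal those between $H\widehat\cV$ and $H\cV$. So the loss is $\cL_f(\widehat\Pi,\Omega)$, where $\widehat\Pi$ projects onto $H\widehat\cV$ and $f$ is the indicator of $(0,\infty)$. By equivariance, $H\widehat\cV(T,S)$ has the law of $\widehat\cV(F,I-F)$. This is an orthogonally equivariant rule based on $F$, so its risk is unchanged when $\Omega$ is conjugated by an orthogonal matrix. Theorem \ref{thm:rrr} now gives the inequality conditionally on $\mathsf X$. Taking expectations completes the proof. \qed

\end{document}
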